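# Critical boundary damping of tapered Euler–Bernoulli beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clamped Euler–Bernoulli beam with springs and dampers at its tip is considered. Its density $\rho$ and rigidity $r$ are comparable to $x^\alpha$ and $x^\beta$, where $x$ is the distance from the tip, $\alpha>-1$ and $\beta<3$. We ask how fast the energy can decay once $n$ linear constraints are imposed on the initial data. A bound $Me^{-\sigma n^2t}$, valid for all $n$, forces $\sigma\le\pi^2/L^2$, where $L=\int(\rho/r)^{1/4}dx$. This constant is sharp. It is reached by Galileo's power-law cantilevers of uniform strength, $\alpha+\beta=2$, with one explicitly tuned dashpot. Their eigenvalues follow a parabola around the negative real axis, and all their finite-energy solutions are analytic in $t>0$. For exact power laws without viscous damping, we prove that this behaviour occurs only in this family and in a dual one with a rotational damper. It never occurs when $\rho$ and $r$ are bounded between positive constants. If $\alpha\ge0$ in the first family and the clamp is replaced by a particular elastic hinge, the single dashpot overdamps every mode.

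## 1. Introduction

We study the system

$$
\begin{cases}
\rho(x)u_{tt}+\mu(x)u_t+(r(x)u_{xx})_{xx}=0,\qquad 0<x<\ell,\ t>0,\\
u(x,0)=u_0(x),\quad u_t(x,0)=u_1(x),\qquad u(\ell,t)=u_x(\ell,t)=0,\\
(ru_{xx})_{x=0}=k_ru_x(0,t)+k_au_{xt}(0,t),\\
-\big((ru_{xx})_x\big)_{x=0}=k_du(0,t)+k_vu_t(0,t).
\end{cases}\tag{1}
$$

Here $u$ is the deflection, $\rho$ the mass per unit length, $r$ the rigidity and $\mu$ the viscous damping. The tip carries the springs $k_r,k_d$ and the dampers $k_a,k_v$. This is the model of Baysal, Hasanov and Kawano [1], with $x$ measured from the tip.

Boundary stabilization of non-degenerate beams has been treated by multipliers [2], Riesz bases [3] and resolvent estimates [4]. Degenerate beams damped at the non-degenerate end are studied in [5]. Gevrey smoothing has been obtained from a non-monotone boundary condition [6] and from localized structural damping [7]. For $\mu$ bounded away from zero, [1] gives the energy estimate $\mathcal E(t)\le Me^{-\sigma t}\mathcal E(0)$ with explicit constants. The dampers enter these constants through the numbers

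$$
\frac{\ell\,k_v}{\sqrt{\rho_1r_0}},\qquad \frac{k_a}{\ell\sqrt{\rho_1r_0}},
$$

where $\rho\le\rho_1$ and $r\ge r_0$.

For the end piece of length $x$, the corresponding numbers are $xk_v/\sqrt{\rho r}$ and $k_a/(x\sqrt{\rho r})$. On a uniform beam they depend on $x$, so a damper is tuned to only one length scale. If $\rho r$ is proportional to $x^2$ or to $x^{-2}$, one of them is constant. *Can one damper then be critical for all modes at once, and what decay does it produce?*

To measure the effect on the higher modes, put

$$
\mathcal E_n(t)=\inf_{\operatorname{codim}X\le n}\ \sup_{0\ne(u_0,u_1)\in X}\frac{\mathcal E(t)}{\mathcal E(0)},\qquad L=\int_0^\ell\Big(\frac\rho r\Big)^{1/4}dx,\tag{2}
$$

where $X$ runs over closed subspaces of the energy space. The estimate of [1] concerns $\mathcal E_0$. For $\rho\asymp x^\alpha$ and $r\asymp x^\beta$, under conditions (3) below, we prove the following.

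- No springs or dampers give $\mathcal E_n(t)\le Me^{-\sigma n^2t}$ for all $n$ with $\sigma>\pi^2/L^2$ (Theorem 1).
- For exact power laws with $\alpha+\beta=\pm2$, $\mu=0$, no springs and one tuned damper, $\log\mathcal E_n(t)\sim-\pi^2n^2t/L^2$. The solutions are holomorphic in $\operatorname{Re}t>0$ (Theorem 2).
- For every other exact power-law system with $\mu=0$, and for every system with $\alpha+\beta\ne\pm2$, no $\sigma>0$ is possible and some solution is not analytic in time (Theorem 3).

Theorem 4 treats an elastically clamped variant whose eigenvalues are all real.

The closest precedents are the impedance-matched string [8, 9] and the fact that an infinite plate responds to a point force like a dashpot [10]. Section 4.2 recovers the constant of the latter. The acoustic black holes of [11, 12] suppress reflection by a different mechanism, with $L=\infty$. In our setting $L$ is finite. Hypergeometric solutions for undamped tapered beams are classical [13]. To our knowledge, the results above have not appeared before.

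## 2. Energy identity and characteristic function of system (1)

We assume that the coefficients are measurable and that, for some positive constants $\rho_0,\rho_1,r_0,r_1,\mu_1$,

$$
\begin{cases}
\rho_0x^\alpha\le\rho\le\rho_1x^\alpha,\quad r_0x^\beta\le r\le r_1x^\beta,\quad \alpha>-1,\ \beta<3,\\
0\le\mu\le\mu_1\rho,\quad k_r,k_a,k_d,k_v\ge0,\quad k_r=k_a=0\ \text{ if }\beta\ge1.
\end{cases}\tag{3}
$$

The restrictions on $\alpha,\beta$ say that the mass and the static tip compliance are finite. For $\beta\ge1$ the energy does not control the tip rotation, and all terms containing it are omitted. The beams of [1] have $\alpha=\beta=0$. Set

$$
q=4+\alpha-\beta>0,\qquad h=\frac{\alpha+\beta}{2q},
$$

$$
p_0=0,\quad p_1=\frac{3-\beta}q,\quad p_2=\frac{1-\beta}q,\quad p_3=p_1+p_2,\quad p_4=\frac{p_3}2=\frac12-h.\tag{4}
$$

Let $V$ consist of the functions $\phi\in H^2_{\rm loc}(0,\ell]$ with $\phi(\ell)=\phi'(\ell)=0$ and $\int r|\phi''|^2<\infty$. Since $\phi(x)=\int_x^\ell(y-x)\phi''dy$, the space $V$ embeds in $C[0,\ell]$, and in $C^1[0,\ell]$ if $\beta<1$. Define

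$$
\begin{aligned}
\mathfrak a(\phi,\psi)&=\int_0^\ell r\phi''\bar\psi''dx+k_d\phi(0)\bar\psi(0)+k_r\phi'(0)\bar\psi'(0),\\
\mathfrak d(\phi,\psi)&=\int_0^\ell\mu\phi\bar\psi\,dx+k_v\phi(0)\bar\psi(0)+k_a\phi'(0)\bar\psi'(0).
\end{aligned}
$$

We give $V$ the inner product $\mathfrak a$. The energy space is $\mathcal H=V\times L^2(\rho\,dx)$, and $\mathcal E=\frac12\|(u,u_t)\|^2$.

Let $\iota:V\to L^2(\rho\,dx)$ be the embedding. Define $D$ and $B$ by

$$
\mathfrak a(D\phi,\psi)=\mathfrak d(\phi,\psi),\qquad B(\phi,\psi)=(D\phi+\iota^*\psi,\,-\iota\phi).
$$

The weak form of (1) is $BU_t+U=0$, where $U=(u,u_t)$.

**Proposition 1.** *Assume (3). Then $B$ is of trace class, and $A=-B^{-1}$ generates a contraction semigroup $S(t)$. For data in the domain of $A$, $d\mathcal E/dt=-\mathfrak d(u_t,u_t)$. The eigenvalues $\lambda_n$ of $A$, listed with algebraic multiplicity by increasing modulus, satisfy $\sum|\lambda_n|^{-1}<\infty$ and*

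$$
\Delta(\lambda):=\det(I+\lambda B)=\prod_n\Big(1-\frac\lambda{\lambda_n}\Big)=\det(I+\lambda D+\lambda^2\iota^*\iota).\tag{5}
$$

**Proof.** Factor $\iota$ as $\phi\mapsto\phi'\in L^2(x\,dx)$ followed by integration. The squared Hilbert–Schmidt norms of the two factors are at most $\frac12\int x^2/r$ and $\int\rho\log(\ell/x)$, which are finite. Hence $\iota$, $D$ and $B$ are of trace class.

The map $\iota$ is injective with dense range, so $B$ is injective. Also $\operatorname{Re}\langle B(\phi,\psi),(\phi,\psi)\rangle=\mathfrak d(\phi,\phi)\ge0$. Thus $A$ is maximal dissipative and the energy identity holds. Formula (5) follows from the product formula for Fredholm determinants and a Schur complement. $\Box$

In terms of singular values (approximation numbers), $\mathcal E_n(t)=s_{n+1}(S(t))^2$. The frequencies of the undamped beam are $\omega_n=1/s_n(\iota)$.

**Proposition 2.** *Assume (3). Then there are infinitely many eigenvalues, and*

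$$
\liminf_{s\to+\infty}\ s^{-1/2}\sum_n\log\Big(1+\frac s{|\lambda_n|}\Big)\ge\sqrt2\,L.\tag{6}
$$

**Proof.** We use Weyl's law for measurable coefficients bounded between positive constants [14]. It states that the frequencies of the beam on $(\varepsilon,\ell)$, clamped at both ends, are asymptotic to $\pi^2n^2\big(\int_\varepsilon^\ell(\rho/r)^{1/4}\big)^{-2}$. By the min–max principle, letting $\varepsilon\to0$, we get $\limsup\omega_n/n^2\le\pi^2/L^2$.

Since $D\ge0$, formula (5) gives

$$
\prod_n(1+s/|\lambda_n|)\ge\Delta(s)\ge\prod_n(1+s^2/\omega_n^2),\qquad s>0.
$$

Take logarithms and use $\int_0^\infty\log(1+v^{-4})\,dv=\pi\sqrt2$. This proves (6), which a finite sum cannot satisfy. $\Box$

We now turn to exact power laws:

$$
\rho=\rho_*x^\alpha,\qquad r=r_*x^\beta,\qquad\mu=0.\tag{7}
$$

A system satisfying (3) and (7) is called **critical** if $k_r=k_d=0$ and one of the following holds:

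- **(I)** $\alpha+\beta=2$, $k_v=k_*$, $k_a=0$;
- **(II)** $\alpha+\beta=-2$, $k_a=k_*$, $k_v=0$.

Here

$$
k_*=\frac{\sqrt{\rho_*r_*}}{q}\left(\frac{\Gamma(h+\frac12)}{\Gamma(h+1)}\right)^2.\tag{8}
$$

Note that $\alpha+\beta=2$ is equivalent to $p_1=\frac12$, and then $h=1/q>0$. Likewise, $\alpha+\beta=-2$ is equivalent to $p_2=\frac12$, and then $h=-1/q\in(-\frac14,0)$.

Put $\kappa_1=k_d+\lambda k_v$ and $\kappa_2=k_r+\lambda k_a$, and introduce

$$
\gamma(p)=\frac{\Gamma(p+h)}{\prod_{j=0}^4\Gamma(p+1-p_j)},\qquad F_j(w)=\sum_{n\ge0}\frac{\gamma(p_j+n)}{\gamma(p_j)}\,w^n.
$$

**Proposition 3.** *Assume (3), (7) and $\alpha+\beta=\pm2$. Then $\Delta(\lambda)$ is a nonzero constant multiple of*

$$
F_0(w)+c_1\kappa_1F_1(w)+c_2\kappa_2F_2(w)+c_3\kappa_1\kappa_2F_3(w),\qquad w=\Big(\frac{L^2\lambda}8\Big)^2,\tag{9}
$$

*where $c_1=\int_0^\ell x^2/r$, $c_2=\int_0^\ell1/r$ and $c_3=c_1c_2/(2-\beta)^2$. The last two terms are absent if $\beta\ge1$.*

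**Proof.** Write $z=\lambda^2$, and identify $\phi\in V$ with its moment $m=r\phi''\in L^2(dx/r)$. The form $\mathfrak a+\lambda\mathfrak d+z\int\rho\phi\bar\psi$ is then represented by $I+T$, where

$$
Tm=G\phi:=z\int_0^x(x-y)\rho\phi\,dy+\kappa_1\phi(0)x-\kappa_2\phi'(0).
$$

The kernel of $T$ with respect to $dy/r$ is

$$
T(x,y)=z\int_0^{\min(x,y)}(x-v)(y-v)\rho(v)\,dv+\kappa_1xy+\kappa_2 .
$$

By (5), $\Delta(\lambda)$ is $\det(I+T)$ divided by its positive value at $\lambda=0$. We show that $\det(I+T)$ equals (9), treating $z,\kappa_1,\kappa_2$ as independent parameters.

*Step 1: reduction to a Wronskian when $\beta<1$.* This is the usual reduction for semi-separable kernels [15]. Let $Rm=\int_0^x(x-y)m/r\,dy$, and let $\Pi$ assign to a function its tangent line at $\ell$. Then $T=GR-G\Pi R$. The operator $GR$ is Volterra and of trace class, so $\det(I+GR)=1$. Consequently $\det(I+T)$ is the determinant of

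$$
I-\Pi R(I+GR)^{-1}G=\Pi(I+RG)^{-1}
$$

on the space of affine functions.

This determinant is $W(\ell)$, where $W=\phi_1\phi_2'-\phi_1'\phi_2$. Here $\phi_1,\phi_2$ solve $(r\phi'')''+z\rho\phi=0$, and their vectors $(\phi,\phi',r\phi'',(r\phi'')')$ at $0$ are $(1,0,0,-\kappa_1)$ and $(0,1,\kappa_2,0)$.

*Step 2: an equation for $W$.* We use the classical method of compound matrices. The minors $W_{ij}$, $0\le i<j\le3$, of the two solution vectors satisfy

$$
W_{01}'=W_{02}/r,\qquad W_{02}'=W_{12}+W_{03},\qquad W_{12}'=W_{03}'=W_{13},
$$

$$
W_{13}'=W_{23}/r+z\rho W_{01},\qquad W_{23}'=z\rho W_{02}.
$$

Both $W_{12}$ and $W_{03}$ vanish at $0$, so they coincide. Elimination gives

$$
\big(r(rW')'''\big)'=2z\big((\rho rW)'+\rho rW'\big).
$$

In the variable $w=4z\rho_*x^q/(r_*q^4)$, which equals $zL^4/64$ at $x=\ell$, this reads

$$
\prod_{j=0}^4(\vartheta-p_j)\,W=w(\vartheta+h)W,\qquad\vartheta=w\frac d{dw}.\tag{10}
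$$

Each fundamental solution of the beam equation is a power series in $zx^q$, with constant term $1$, multiplied by one of

$$
1,\qquad x,\qquad\frac{x^{2-\beta}}{r_*(1-\beta)(2-\beta)},\qquad\frac{x^{3-\beta}}{r_*(2-\beta)(3-\beta)}.
$$

Hence the coefficients of $1,\kappa_1,\kappa_2,\kappa_1\kappa_2$ in $W$ are such series multiplied by $c_j(x/\ell)^{qp_j}$, for $j=0,1,2,3$, with $c_0=1$. Each of these coefficients solves (10). The resulting recurrence has no zero denominators, since $h\ne0$ and $0<p_2<p_1<1$. It identifies the four series as $F_0,\dots,F_3$.

*Step 3: the case $\beta\ge1$.* Here $\beta=2-\alpha$ and $\kappa_2=0$. We have $|T(x,y)|\le Cxy$, locally uniformly for $\operatorname{Re}\alpha>-1$, and $x^2/r=x^\alpha/r_*$. By the Fredholm series, each Taylor coefficient of $\det(I+T)$ in $(z,\kappa_1)$ is therefore analytic in $\alpha>-1$. So is each coefficient of (9). They agree for $\alpha>1$, and hence for all $\alpha>-1$. $\Box$

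**Corollary 1.** *For a critical system, $\Delta(\lambda)=f(L^2\lambda/2)/f(0)$, where*

$$
f(\zeta)=\sum_{n\ge0}\frac{\Gamma(\frac n2+h)}{\Gamma(\frac n2+h+\frac12)}\,\frac{\zeta^n}{n!\,\Gamma(n+4h)}.\tag{11}
$$

**Proof.** In both cases the five numbers $1-p_j$ are $1,\ \frac12,\ 2h,\ 2h+\frac12,\ h+\frac12$. By the duplication formula, $\gamma(n/2)$ is $2^{4h-1}4^n/\pi$ times the $n$th coefficient of $f$. In particular,

$$
\gamma(\tfrac12)/\gamma(0)=\Gamma(h+\tfrac12)^2/\Gamma(h+1)^2.
$$

For the index $j\in\{1,2\}$ with $p_j=\frac12$, we have $L^2/(8c_j)=\sqrt{\rho_*r_*}/q$. Thus (8) says that $c_jk_*=L^2\gamma(\frac12)/(8\gamma(0))$. The two surviving terms of (9) are then the even and odd parts of $\sum_n\gamma(n/2)(L^2\lambda/8)^n/\gamma(0)$. Finally, $\Delta(0)=1$. $\Box$

**Proposition 4.** *Let $h>-\frac14$, $h\neq0$, and $g(\xi)=\frac{\sqrt\pi}2(\xi/2)^{4h}f(-\xi^2/4)$. Uniformly for $\operatorname{Re}\xi\ge0$ and $|\xi|\ge1$,*

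$$
g(\xi)=1+\frac1{\sqrt2}\cos(\xi-2\pi h)+O\big(|\xi|^{-1/2}e^{|\operatorname{Im}\xi|}\big).\tag{12}
$$

**Proof.** Put $\Omega(v)=(1-v^4)^{-1/2}$. For $h>0$, termwise integration of the Bessel series gives

$$
g(\xi)=\xi\int_0^1J_{4h-1}(\xi v)\,\Omega(v)\,dv.\tag{13}
$$

Since $J_{4h-1}=2J_{4h}'+J_{4h+1}$, this can be written as

$$
g(\xi)=2J_{4h}(\xi)+\int_0^\xi J_{4h+1}(z)\,dz+\xi\int_0^1J_{4h-1}(\xi v)(\Omega(v)-1)\,dv.
$$

The last identity extends to $h>-\frac14$ by analytic continuation.

Call a term negligible if it obeys the error bound in (12). The first term is negligible. The second is $1$ plus a negligible term. To see this, integrate along the real axis to $\operatorname{Re}\xi$ and then vertically, using

$$
\int_0^xJ_{4h+1}=1+O\big((1+x)^{-1/2}\big),\qquad|J_{4h+1}(z)|\le C(1+|z|)^{-1/2}e^{|\operatorname{Im}z|}.
$$

In the third term we insert

$$
J_{4h-1}(z)=\sqrt{\frac2{\pi z}}\cos\Big(z-2\pi h+\frac\pi4\Big)+O\big((|z|^{-3/2}+|z|^{-2})e^{|\operatorname{Im}z|}\big),
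$$

which holds for all $z\ne0$ with $\operatorname{Re}z\ge0$. The remainder contributes a negligible term, because $\Omega-1=O(v^4)$ at $0$.

Next, $v^{-1/2}(\Omega-1)-\frac12(1-v)^{-1/2}$ is absolutely continuous on $[0,1]$. Its contribution is negligible after one integration by parts. What remains is

$$
\sqrt{\frac\xi{2\pi}}\int_0^1\frac{\cos(\xi v-2\pi h+\pi/4)}{\sqrt{1-v}}\,dv.
$$

The asymptotics of the error function give, for $\operatorname{Re}\xi\ge0$,

$$
\int_0^1\frac{e^{\pm i\xi v}}{\sqrt{1-v}}\,dv=\sqrt{\pi/\xi}\;e^{\pm i(\xi-\pi/4)}+O(|\xi|^{-1}).
$$

This yields (12). $\Box$

## 3. Energy decay estimates for system (1)

Introduce

$$
\sigma_*=\frac{\pi^2}{L^2},\qquad\tau=\limsup_{n\to\infty}\frac{|\operatorname{Re}\lambda_n|}{|\lambda_n|}\in[0,1].
$$

Thus $\tau>0$ exactly when some sector $|\arg(-\lambda)|\le\theta<\pi/2$ contains infinitely many eigenvalues.

**Theorem 1.** *Assume (3). Suppose that, for some $t,\sigma,M>0$,*

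$$
\mathcal E_n(t)\le Me^{-\sigma n^2t}\qquad\text{for all }n\ge0.\tag{14}
$$

*Then $\sigma\le\tau\sigma_*\le\sigma_*$.*

**Proof.** Restrict $S(t)$ to an $n$-dimensional invariant subspace on which $A$ has the eigenvalues $\lambda_1,\dots,\lambda_n$. Taking determinants gives Weyl's inequality

$$
\prod_{j=1}^ne^{2t\operatorname{Re}\lambda_j}\le\prod_{j=0}^{n-1}\mathcal E_j(t).
$$

Fix $0<\sigma'<\sigma$ and $\tau'>\tau$, and put $b=\sigma'/(2\tau')$. By (14), there is $C>0$ such that the nondecreasing sequence $a_j=|\lambda_j|+C$ satisfies

$$
\sum_{j\le n}(a_j-bj^2)\ge0\qquad\text{for all }n.
$$

For $s>0$, the function $\psi(v)=\log(1+s/v)$ is convex and decreasing. Hence

$$
\psi(bj^2)-\psi(a_j)\ge|\psi'(a_j)|\,(a_j-bj^2),
$$

and the weights $|\psi'(a_j)|$ are nonincreasing. Summation by parts gives

$$
\sum_j\psi(a_j)\le\sum_j\psi(bj^2)\le\pi\sqrt{s/b}.
$$

Moreover, $\psi(|\lambda_j|)\le\psi(a_j)+C/|\lambda_j|$, and the last terms are summable. Comparison with (6) gives $2b\le\sigma_*$. Let $\sigma'\to\sigma$ and $\tau'\to\tau$. $\Box$

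**Theorem 2.** *Let system (1) be critical. Then the following hold.*

1. *Apart from finitely many, the eigenvalues are algebraically simple and form the pairs*
$$
-\frac1{2L^2}\Big[(2m+1+2h)\pi\pm i\log(1+\sqrt2)+O(m^{-1/2})\Big]^2,\qquad m\to\infty.\tag{15}
$$
2. *$S(t)$ extends to a holomorphic operator-valued function on $\operatorname{Re}t>0$.*
3. *There is a constant $C$ such that*
$$
\big|\log\mathcal E_n(t)+\sigma_*n^2t\big|\le C(1+t)n\qquad\text{for all }n\ge1,\ t>0.\tag{16}
$$
4. *The system is exponentially stable.*

*In particular, for every $t>0$ and $\sigma<\sigma_*$, estimate (14) holds with a suitable $M$.*

**Proof.** *Part 1.* The main term of (12) has the simple zeros

$$
\xi_m^\pm=(2m+1+2h)\pi\pm i\log(1+\sqrt2).
$$

Its modulus is at least $c\min(1,d(\xi))e^{|\operatorname{Im}\xi|}$, where $d(\xi)$ is the distance to these zeros. Rouché's theorem and Corollary 1, with $\lambda=-\xi^2/(2L^2)$, give (15). In particular,

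$$
\lambda_n=-\tfrac12\sigma_*n^2+O(n).\tag{17}
$$

We also obtain $|\Delta|\ge cm^{-4h}$ on the circles $|\xi-\xi_m^\pm|=\frac12$ for large $m$.

*Part 2.* Proposition 3 with all boundary constants zero gives

$$
\prod_n(1+z/\omega_n^2)=F_0(zL^4/64)\le Ce^{Cz^{1/4}},\qquad z>0.
$$

At $z=\omega_n^2$ the product is at least $2^n$, so $\omega_n\ge cn^2$. Since $D$ has rank one, $s_n(B)\le Cn^{-2}$.

We use two facts about trace-class operators [16, Chapter V, §§2 and 5]. The first is the bound

$$
\|(I+\lambda B)^{-1}\|\le|\det(I+\lambda B)|^{-1}\prod_n\big(1+|\lambda|s_n(B)\big).
$$

The second is Lidskii's theorem: if $\operatorname{Re}B\ge0$, the root vectors of $B$ span a dense subspace.

Integrate $(\lambda-A)^{-1}=B(I+\lambda B)^{-1}$ over the images of the circles from Part 1. By the first fact, the Riesz projection $P_n$ of $\lambda_n$ satisfies $\|P_n\|\le e^{Cn}$ for $n>n_0$. Let $P_0$ be the Riesz projection for the first $n_0$ eigenvalues. By (17), the right side of

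$$
S(t)=e^{tAP_0}P_0+\sum_{n>n_0}e^{\lambda_nt}P_n\tag{18}
$$

converges in operator norm, locally uniformly in $\operatorname{Re}t>0$. For real $t>0$ the two sides agree on root vectors. By the second fact they agree everywhere.

*Part 3.* For $n\ge n_0$, formulas (17) and (18) give

$$
\mathcal E_n(t)^{1/2}\le\sum_{j>n}\exp\big(-\tfrac12\sigma_*j^2t+C_0(1+t)j\big).
$$

Let $C'=C_0+1+\sigma_*n_0$. If $\sigma_*nt\le C'(1+t)$, the upper bound in (16) follows from $\mathcal E_n\le1$. Otherwise $n>n_0$, and from $j=n$ onwards consecutive terms have ratio at most $e^{-1}$. The sum is then bounded by the term with $j=n$, which again gives the upper bound.

For the lower bound, let $U$ lie in the span of the eigenvectors with indices $n_0<j\le n_0+n+1$. Then

$$
\|U\|\le\sum_j|e^{-\lambda_jt}|\,\|P_j\|\,\|S(t)U\|\le e^{\sigma_*n^2t/2+C(1+t)n}\|S(t)U\|.
$$

This span has dimension $n+1$, so it contains a nonzero vector of every subspace of codimension at most $n$.

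*Part 4.* By (17) and (18), it suffices to exclude an eigenvalue $i\omega$ with $\omega\ne0$ real. Its eigenfunction would satisfy $\mathfrak d(\phi,\phi)=0$. Hence $\phi(0)=0$ in case (I) and $\phi'(0)=0$ in case (II). In both cases,

$$
r\phi''=\omega^2\int_0^x(x-y)\rho\phi\,dy.
$$

Define

$$
K\phi(x)=\int_0^x\frac{x-y}{r(y)}\int_0^y(y-v)\rho(v)\phi(v)\,dv\,dy.\tag{19}
$$

In case (II) we get $\phi=\phi(0)+\omega^2K\phi$. In case (I), a bound $\phi=O(x^a)$ with $a\ge0$ implies $\phi''=O(x^{a+q-2})$. Starting from $a=0$ and using $\phi(0)=0$, finitely many repetitions give $\phi=O(x)$. Then $\phi''$ is integrable and $\phi=\phi'(0)x+\omega^2K\phi$.

For $a\ge0$ and $a+q>1$, the positive operator $K$ maps $x^a$ to a multiple of $x^{a+q}$, with a coefficient that is $O(a^{-4})$ as $a\to\infty$. Iteration therefore shows that $\phi$ is a constant multiple of a function positive on $(0,\ell]$. Since $\phi(\ell)=0$, we conclude that $\phi=0$. $\Box$

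**Remark 1.** The eigenvectors of a critical system do not form a Riesz basis. Indeed, $\mathfrak d$ has rank one, so the polarized energy identity gives, for normalized eigenvectors,

$$
|\langle U_j,U_k\rangle|^2=\frac{4\operatorname{Re}\lambda_j\operatorname{Re}\lambda_k}{|\lambda_j+\bar\lambda_k|^2}.
$$

By (17), $|\langle U_n,U_{n+1}\rangle|\to1$. Note also that Part 2 asserts no bound as $t\to0$ through non-real values. It does not say that $A$ is sectorial.

**Theorem 3.** *Assume (3), and suppose that at least one of the following holds:*

- *(a) estimate (14) is valid for some $t,\sigma,M>0$;*
- *(b) every finite-energy solution is a real-analytic $\mathcal H$-valued function of $t>0$;*
- *(c) $\tau>0$.*

*Then either $\alpha+\beta=2$ and $k_v>0$, or $\alpha+\beta=-2$ and $k_a>0$. If (7) also holds, the system is critical. Thus, under (3) and (7), each of (a), (b), (c) is equivalent to criticality.*

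**Proof.** *Step 1: reduction to (c).* Theorem 1 shows that (a) implies (c). Under (b), the closed graph theorem and Baire's theorem give $N$ such that $\|A^jS(1)\|\le N^{j+1}j!$ for all $j$. Apply this to an eigenvector, divide by $(2N)^jj!$, and sum over $j$:

$$
\exp\big(|\lambda_n|/(2N)+\operatorname{Re}\lambda_n\big)\le2N.
$$

There are infinitely many eigenvalues, so (c) follows.

We may therefore take a sequence of eigenvalues $\lambda=-s$ with $|s|\to\infty$ and $|\arg s|\le\theta<\pi/2$.

*Step 2: the exponents.* Normalize the eigenfunctions by

$$
\|\phi\|_s^2:=\int_0^\ell\big(r|\phi''|^2+|s|^2\rho|\phi|^2\big)dx=1.
$$

For all $\psi\in V$ they satisfy

$$
\int_0^\ell\big(r\phi''\bar\psi''+(s^2\rho-s\mu)\phi\bar\psi\big)dx+\kappa_1\phi(0)\bar\psi(0)+\kappa_2\phi'(0)\bar\psi'(0)=0.\tag{20}
$$

Put

$$
\delta=|s|^{-2/q},\qquad b_1=|s|^{p_1}|\phi(0)|,\qquad b_2=|s|^{p_2}|\phi'(0)|,\qquad\varepsilon_j=|\kappa_j|\,|s|^{-2p_j}.
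$$

The index $2$ is used only if $\beta<1$.

By Taylor's formula at $x=1$, the integral $\int_0^1(x^\beta|\psi''|^2+x^\alpha|\psi|^2)$ controls $|\psi(0)|^2$. If $\beta<1$, it also controls $|\psi'(0)|^2$. Applying this to $\phi(\delta\,\cdot)$ gives $b_j\le C$.

Let $\chi$ be a smooth cut-off equal to $1$ near $0$. The functions $\chi(x/\delta)$ and $x\chi(x/\delta)$ have $s$-norms $O(|s|^{p_1})$ and $O(|s|^{p_2})$. Using them in (20) gives $\varepsilon_jb_j\le C$.

Finally, take $\psi=\phi$ in (20), multiply by $e^{-i\arg s}$, and take real parts:

$$
\cos\theta-\frac{\mu_1}{|s|}\le\sum_j\varepsilon_jb_j^2\le C\sum_j\min(\varepsilon_j,1/\varepsilon_j).
$$

The number $\varepsilon_1$ tends to $0$ or $\infty$ unless $k_v>0$ and $p_1=\frac12$. The same holds for $\varepsilon_2$ unless $k_a>0$ and $p_2=\frac12$. This proves the first assertion.

*Step 3: the boundary constants.* Assume (7), so that Proposition 3 applies. We use the following complete asymptotic expansion [17, §16.11]. It holds as $w\to\infty$ in $|\arg w|\le\pi-\varepsilon$, provided $a$ is not a nonpositive integer:

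$$
\sum_{n\ge0}\frac{\Gamma(n+a)\,w^n}{n!\prod_{i=1}^4\Gamma(n+a_i)}\sim\frac{w^{\nu/4}e^{4w^{1/4}}}{2(2\pi)^{3/2}}\Big(1+\sum_{k\ge1}d_kw^{-k/4}\Big),\qquad\nu=a-\sum_ia_i+\frac32.
$$

It shows that the functions $\gamma(p_j)w^{p_j}F_j(w)$, for the indices occurring in (9), have the same leading term.

Their full expansions also coincide. Indeed, these expansions are formal solutions of (10). Substituting $w^{\nu'/4}e^{4w^{1/4}}(1+\cdots)$ into (10) determines $\nu'$ uniquely at the second-highest order. The difference of two of our expansions would have a smaller $\nu'$, so it must vanish.

Consequently, expression (9) at $\lambda=-s$, divided by $F_0$, equals $Q(s)+O(|s|^{-N})$ in our sector for every $N$, where

$$
Q=1+Y_1+Y_2+\eta Y_1Y_2,\qquad Y_j=c_j\frac{\gamma(0)}{\gamma(p_j)}\,\kappa_j\Big(\frac{L^2s}8\Big)^{-2p_j}.
$$

If $\beta\ge1$, the terms with $Y_2$ are absent. If $\beta<1$, then $q>4$, and the reflection formula gives

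$$
\eta=\frac1{(2-\beta)^2}\,\frac{\gamma(p_1)\gamma(p_2)}{\gamma(0)\gamma(p_3)}=\frac{\sin^2(\pi/q)}{\sin^2(\pi p_4)}=\tan^2\frac\pi q<1.
$$

The function $Q$ is a finite linear combination of real powers of $s$. Along our sequence of eigenvalues it is $O(|s|^{-N})$ for every $N$. Hence $Q\equiv0$.

Choose $\{j,k\}=\{1,2\}$ with $p_j=\frac12$, and write

$$
(1+Y_j)+Y_k(1+\eta Y_j)\equiv0.
$$

Here $Y_j$ is a rational function of $s$. If $Y_k\not\equiv0$, then $\beta<1$, and $Y_k$ is not rational because $2p_k=1\pm4/q$ is not an integer. Both brackets must then vanish identically, which contradicts $\eta\ne1$.

Therefore $Y_k\equiv0$ and $Y_j\equiv-1$. So both springs and one damper vanish, and the remaining damper equals $L^2\gamma(\frac12)/(8c_j\gamma(0))=k_*$. The converse implications follow from Theorem 2. $\Box$

**Remark 2.** Power laws are not the only profiles with the properties of Theorem 2. For $0<c<1/\ell$, the substitution $x=y/(1+cy)$, $\tilde u=(1+cy)u$ preserves the energy and the tip velocity of a system of type (I). It produces the coefficients $\rho_*y^\alpha(1+cy)^{-\alpha-4}$ and $r_*y^\beta(1+cy)^{4-\beta}$.

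## 4. Some special cases

### 4.1. Cantilevers of uniform strength

Consider a homogeneous material with a rectangular or elliptic section of width $b(x)$ and depth $d(x)$. Then $\sqrt{\rho r}$ is proportional to $bd^2$, and hence to the section modulus. A static tip load produces the same maximal bending stress in every section exactly when $bd^2\propto x$. Among power-law beams of this kind, condition (I) therefore selects Galileo's cantilevers of uniform strength. Formula (8) gives the following values.

| Shape | $\alpha$ | $\beta$ | $k_*/\sqrt{\rho_*r_*}$ |
|---|---|---|---|
| constant width, depth $\propto x^{1/2}$ | $1/2$ | $3/2$ | $0.533$ |
| circular section, radius $\propto x^{1/3}$ | $2/3$ | $4/3$ | $0.505$ |
| constant depth, width $\propto x$ | $1$ | $1$ | $0.457$ |

### 4.2. A clamped circular plate with a central dashpot

Consider axisymmetric motions of a plate with surface density $m_0$ and rigidity $D_0$. Let $x$ be the area of the concentric disc through a given point. The Laplacian becomes $4\pi(xu_x)_x$, and smooth clamped functions satisfy

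$$
\int|(xu_x)_x|^2dx=\int x^2|u_{xx}|^2dx.
$$

By density, the axisymmetric plate problem is (1) with $\rho=m_0$ and $r=16\pi^2D_0x^2$. Formula (8) gives $k_*=8\sqrt{m_0D_0}$, the point impedance of the infinite plate [10]. By Theorem 3, this is the only dashpot for which all axisymmetric finite-energy motions are analytic in $t>0$.

### 4.3. A cantilever with a blunt tip

If $\alpha=\beta=0$, as in [1], Theorem 3 gives $\tau=0$. In particular, only finitely many modes are overdamped, whatever the springs and dampers.

Such beams can nevertheless approximate any finite part of a critical spectrum of type (I) with $0\le\alpha\le2$. Replace $x$ by $x+\varepsilon$ in $\rho$ and $r$, and keep $k_v=k_*$. This does not decrease $r$, and the bound $|T(x,y)|\le Cxy$ is uniform for small $\varepsilon$. Hadamard's inequality and dominated convergence in the Fredholm series show that the determinants converge locally uniformly as $\varepsilon\to0$. Hurwitz's theorem then gives the convergence of the eigenvalues.

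### 4.4. An elastically clamped beam with no oscillating modes

The eigenvalues (15) are not real. We now replace the clamp by a hinge with a rotational spring of stiffness $r(\ell)/\ell$:

$$
u(\ell,t)=0,\qquad-(ru_{xx})_{x=\ell}=\frac{r(\ell)}\ell\,u_x(\ell,t).\tag{21}
$$

**Theorem 4.** *Take a critical system of type (I) with $\alpha\ge0$, and impose (21) at $x=\ell$. The numbers $\lambda$ for which there is a nonzero finite-energy solution $e^{\lambda t}\phi(x)$ form an infinite set, and all of them are real and negative.*

**Proof.** Testing the equation with $\phi$ gives

$$
\lambda^2\int\rho|\phi|^2+\lambda k_*|\phi(0)|^2+\int r|\phi''|^2+\frac{r(\ell)}\ell|\phi'(\ell)|^2=0.
$$

Hence $\operatorname{Re}\lambda\le0$ and $\lambda\ne0$.

*Step 1: the characteristic equation.* Since $\alpha\ge0$, the operator $K$ in (19) is Volterra on $C[0,\ell]$. Choose $\chi$ with $r\chi''=x$ and $\chi(0)=0$. The finite-energy solutions that satisfy the tip conditions are spanned by

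$$
\phi_1=(I+\lambda^2K)^{-1}(1-\lambda k_*\chi),\qquad\phi_2=(I+\lambda^2K)^{-1}x.
$$

The function $\chi(cx)-c^{q/2}\chi(x)$ is a multiple of $x$. By scaling, the Wronskian $W$ of $\phi_1,\phi_2$ is therefore a power series in $\lambda x^{q/2}$. It begins with $1+\lambda k_*\int_0^xy^2/r\,dy$.

The minors $W_{12}$ and $W_{03}$ tend to $0$ at the tip, so $W$ satisfies (10). This determines the remaining coefficients:

$$
W(x)=f\big(\zeta(x/\ell)^{q/2}\big)/f(0),\qquad\zeta=L^2\lambda/2.
$$

Conditions (21) admit a nonzero solution exactly when $W(\ell)+\ell W'(\ell)=0$, that is, when

$$
P(\zeta):=2hf(\zeta)+\zeta f'(\zeta)=0.
$$

The function $P$ is real entire of order $\frac12$, and its zeros lie in $\operatorname{Re}\zeta\le0$.

*Step 2: real zeros.* We combine Sonin's monotonicity argument with the sign-alternation method of Pólya [18]. Put $\nu=4h-1\in(-1,1]$ and $Z(y)=yJ_\nu(y)$. By (13), for some constant $c>0$,

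$$
c\,\xi^\nu P(-\xi^2/4)=g'(\xi)=\int_0^1Z'(\xi v)\,\Omega(v)\,dv.\tag{22}
$$

Bessel's equation becomes $Z''-Z'/y+\Lambda Z=0$, where $\Lambda=1+(1-\nu^2)/y^2$ is positive and nonincreasing. It follows that $Z^2+Z'^2/\Lambda$ is strictly increasing. Thus, at a positive critical point of $Z$, the value $|Z|$ exceeds all earlier values of $|Z|$.

Let $j_m$ be the positive zeros of $J_\nu$, with $j_0=0$. Choose critical points $y_m\in(j_{m-1},j_m)$ of $Z$. Integration by parts in (22) gives

$$
\xi g'(\xi)=Z(\xi)+\int_0^1\Omega'(v)\big(Z(\xi)-Z(\xi v)\big)dv.
$$

Since $\Omega'\ge0$, the sign of $g'(y_m)$ is that of $Z(y_m)$, and these signs alternate. So $g'$ has a zero $\xi_m\in(y_m,y_{m+1})$ for every $m\ge1$, and $\xi_m<j_{m+1}$.

*Step 3: there are no non-real zeros.* A non-real zero of $P$ would come with its conjugate. On the positive axis, every factor of the Hadamard product of $P$ has modulus at least $1$. Keep only this pair and the zeros $-\xi_m^2/4$. The product formula for $I_\nu$ then gives, for large $y$,

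$$
P(y^2/4)\ge c\,y^4\prod_{m\ge2}\Big(1+\frac{y^2}{j_m^2}\Big)\ge c'y^{2-\nu}I_\nu(y)\ge c''y^{3/2-\nu}e^y.
$$

But (22) at $\xi=iy$ gives $P(y^2/4)\le Cy^{1/2-\nu}e^y$. This is a contradiction. $\Box$

## 5. Conclusions

Under conditions (3), the constant $\pi^2/L^2$ limits the decay of the higher modes for all springs and dampers. Among exact power laws without viscous damping, the supremum of the admissible $\sigma\ge0$ in (14) takes only two values. It equals $\pi^2/L^2$ for the critical systems and $0$ for all others. The critical shapes are those for which one of the two dimensionless damper constants of [1] is independent of the length scale.

For general profiles, Theorem 3 gives only a necessary condition. Remark 2 shows that further examples exist, and their classification remains open.

## References

1. O. Baysal, A. Hasanov, A. Kawano, Exponential stability of damped Euler-Bernoulli beam controlled by boundary springs and dampers, arXiv:2307.06170.
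2. G. Chen, M. C. Delfour, A. M. Krall, G. Payre, Modeling, stabilization and control of serially connected beams, SIAM J. Control Optim. 25 (1987).
3. B.-Z. Guo, Riesz basis property and exponential stability of controlled Euler–Bernoulli beam equations with variable coefficients, SIAM J. Control Optim. 40 (2002).
4. B. Augner, Uniform exponential stabilisation of serially connected inhomogeneous Euler-Bernoulli beams, arXiv:1810.10269.
5. A. Camasta, G. Fragnelli, New results on controllability and stability for degenerate Euler-Bernoulli type equations, arXiv:2306.11851.
6. B. Belinskiy, I. Lasiecka, Gevrey's and trace regularity of a semigroup associated with beam equation and non-monotone boundary conditions, J. Math. Anal. Appl. 332 (2007).
7. M. Caggio, F. Dell'Oro, Gevrey regularity for the Euler-Bernoulli beam equation with localized structural damping, arXiv:2212.07110.
8. A. Majda, Disappearing solutions for the dissipative wave equation, Indiana Univ. Math. J. 24 (1975).
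9. S. Cox, E. Zuazua, The rate at which energy decays in a string damped at one end, Indiana Univ. Math. J. 44 (1995).
10. C. Zener, The intrinsic inelasticity of large plates, Phys. Rev. 59 (1941).
11. M. A. Mironov, Propagation of a flexural wave in a plate whose thickness decreases smoothly to zero in a finite interval, Sov. Phys. Acoust. 34 (1988).
12. V. V. Krylov, New type of vibration dampers utilising the effect of acoustic 'black holes', Acta Acust. united Acust. 90 (2004).
13. H.-C. Wang, Generalized hypergeometric function solutions on the transverse vibration of a class of nonuniform beams, J. Appl. Mech. 34 (1967).
14. M. Sh. Birman, M. Z. Solomyak, Spectral asymptotics of nonsmooth elliptic operators I, Trans. Moscow Math. Soc. 27 (1972).
15. F. Gesztesy, K. A. Makarov, (Modified) Fredholm determinants for operators with matrix-valued semi-separable integral kernels revisited, Integral Equations Operator Theory 47 (2003).
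16. I. C. Gohberg, M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.
17. F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
18. G. Pólya, Über die Nullstellen gewisser ganzer Funktionen, Math. Z. 2 (1918).
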